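# Minimax Goodness-of-Fit Testing for Logistic Regression with Arbitrary Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general-purpose way to test a logistic regression against arbitrary alternatives is to learn it first, which costs order $r/\varepsilon^2$ observations for $r$ features and accuracy $\varepsilon$. We determine when this cost can be avoided. For $d$ design points with known frequencies and null logits bounded by $B$, the minimax sample complexity is $\sqrt d/\varepsilon^2+(r/\varepsilon)\min\{e^B,1/\varepsilon\}$, up to subpolynomial factors. If the frequencies are unknown and $e^B\le1/\varepsilon$, the rate gains the term $d^{2/3}/\varepsilon^{4/3}$. The upper bounds hold for every feature matrix. They come from an iteration that removes almost all the bias of a parameter estimate while tolerating its variance.

*Keywords:* distribution testing, composite null hypothesis, bias reduction, pairwise statistic, Bradley–Terry model

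## 1 Introduction

Logistic regression is the standard model for a binary response. It underlies linear classification, case-control studies and preference learning. For example, a Bradley–Terry reward model asserts that the log-odds of preferring one answer to another are linear in a feature difference. Its predicted probabilities can be trusted only if this assertion holds, so one would like to know how much data it takes to check.

Classical lack-of-fit tests (Hosmer and Lemeshow, 1980; Osius and Rojek, 1992) treat the number $r$ of features as fixed, and Janková et al. (2020) treat sparse models. Without sparsity, the usual route to a finite-sample guarantee is *testing by learning* (Acharya et al., 2015): fit the model, then compare the fit with fresh data. On $d$ design points with known frequencies, this detects every $\varepsilon$-departure from about $(r+\sqrt d)/\varepsilon^2$ observations.

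However, the learning term dominates whenever $r>\sqrt d$. Below $r/\varepsilon^2$ observations, the error of the fitted model can exceed the departure to be detected. Averaging does not remove the difficulty, because high-dimensional logistic estimates are biased (Sur and Candès, 2019).

The closest minimax results concern choice models. Seshadri and Ugander (2020) prove lower bounds of order $\sqrt d/\varepsilon^2$, up to graph-dependent factors, and leave the construction of tests open. Makur and Singh (2025a,b) construct tests for Bradley–Terry and Thurstone models with bounded logits and repeated comparisons on every edge. Their general upper bound corresponds to $r/\varepsilon^2$ comparisons. It is tight on the complete graph, but polynomial gaps remain on sparse graphs (2025b, Table 1). To our knowledge, it has not been determined for general features whether learning is necessary for testing.

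This paper answers that question. (i) We give a test, valid for every feature matrix, that replaces $r/\varepsilon^2$ by $e^Br/\varepsilon$. (ii) We extend it to unknown design frequencies. (iii) We prove matching lower bounds, up to subpolynomial factors. In particular, with known frequencies and in the worst case over features, the advantage over learning disappears when $e^B$ reaches $1/\varepsilon$.

Section 2 describes the model and the test. Section 3 states the guarantees, and Section 4 lists what remains open. All proofs are in the Supplement Material.

**Notation.** Let $\sigma(t)=1/(1+e^{-t})$ and $\|u\|_M^2=u^\top Mu$. For $G\subseteq[d]$, let $|\theta|_G=\max_{j\in G}|x_j^\top\theta|$. A set is identified with its indicator vector, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The symbols $C$, $\lesssim$ and $\gtrsim$ involve absolute constants only.

## 2 Logistic Model and Goodness-of-Fit Testing

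### 2.1 The Observation Model

The points $x_1,\dots,x_d\in\mathbb R^r$ are known, with $d\ge2$ and $1\le r\le d$. We observe independent pairs $(j,y)$, where $j$ is drawn from a distribution $w$ on $[d]$ and $y\sim\mathrm{Bernoulli}(p_j)$. Write $s_j(\theta)=\sigma(x_j^\top\theta)$. For $B\in[1,\infty]$ and $0<\varepsilon\le1/3$, we test

$$H_0:\ p=s(\theta_\star)\text{ for some }\theta_\star\text{ with }|\theta_\star|_{[d]}\le B,$$

$$H_1:\ \sum_jw_j|p_j-s_j(\theta)|\ge\varepsilon\text{ for all }\theta\in\mathbb R^r.$$

A test *succeeds* if both error probabilities are at most $1/3$. Let $N_{\rm kn}$ and $N_{\rm un}$ be the smallest sample sizes that suffice for all designs with at most $d$ points, when $w$ is respectively known and unknown. Define

$$\Psi_{\rm kn}=\frac{\sqrt d}{\varepsilon^2}+\frac r\varepsilon\min\Big\{e^B,\frac1\varepsilon\Big\},\qquad \Psi_{\rm un}=\Psi_{\rm kn}+\frac{d^{2/3}}{\varepsilon^{4/3}}.$$

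For models with an intercept, the unknown case also covers records retained with an unknown probability $a_j\pi(y)$. Such selection changes only $w$ and the intercept (Prentice and Pyke, 1979), and the hypotheses then refer to the retained population.

### 2.2 The Proposed Estimator

Throughout the construction we assume $e^B\le1/\varepsilon$, and $\Psi$ denotes the relevant one of the two rates. For a large absolute constant $A$, set

$$L=\log\frac d\varepsilon,\quad K=e^{A\sqrt{L\log L}},\quad n=K^2\Psi,\quad \ell=\log(nd),\quad T=\Big\lceil\frac{8\log(n\ell^2)}{\log K}\Big\rceil .$$

A *batch* consists of $\mathrm{Poisson}(n)$ fresh observations. We write $\sum_{(j,y)}$ for a sum over one batch and put $\lambda_j=nw_j$.

After restricting to the span of the $x_j$ and changing basis, we may assume $d^{-1}\sum_jx_jx_j^\top=I$. Then $\|x_j\|^2\le d$, and $\|\theta_\star\|\le B$ under $H_0$.

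Let $v(a,a')=a(1-a')+a'(1-a)$, the probability that two independent coins disagree. This is the acceptance rate in local case-control sampling (Fithian and Hastie, 2014). For weights $\omega\in[0,1]^d$, define a penalized population score and a curvature matrix:

$$g_\omega(\theta)=2\sum_j\lambda_j\omega_j\big(p_j-s_j(\theta)\big)x_j-\theta,\qquad M_\omega(a,a')=I+\sum_j\lambda_j\omega_jv(a_j,a'_j)x_jx_j^\top .$$

We abbreviate $M_\omega(\theta)=M_\omega(p,s(\theta))$.

Our iterates depend on $p$ and are never computed. They are accessed only through noisy copies. A **$(\tau,M,G)$-sampler for $\theta$** is a procedure that reads fresh batches at each call and returns $Z$ with

$$\|u^\top(Z-\theta)\|_{\psi_2}\le\tau\|u\|_{M^{-1}}\ \text{ for all }u,\qquad |Z-\theta|_G\le K^{-1/4}.\tag{1}$$

Fix one earlier output $c$, called the *center*, and draw $q=\lceil\ell\rceil$ new outputs $Z_1,\dots,Z_q$. For a known shift $h$, we estimate $s_j(\theta+h)$ and $g_\omega(\theta+h)$ by

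$$S_j(h)=\sum_{k=0}^q\frac{\sigma^{(k)}\big(x_j^\top(c+h)\big)}{k!}\prod_{i=1}^kx_j^\top(Z_i-c),\qquad \hat g_\omega(h)=2\sum_{(j,y)}\omega_j\big(y-S_j(h)\big)x_j-Z_1-h.\tag{2}$$

Evaluating a polynomial on independent copies is an established debiasing device; see Kong and Valiant (2018) and Koltchinskii and Li (2023).

### 2.3 Testing Algorithm

Each round takes a population Newton step and then corrects it. For arbitrary features the Newton step need not contract. Its error is, however, close to a short sum of known vectors, and the data can select such a sum.

**Algorithm 1 (one round).** *Input:* a set $G$, a sampler $\mathcal A$ and a budget $b\ge K$.

1. Compute the weights $\omega$ and the set $G'\subseteq G$ of Lemma 3.1.
2. Draw a center $c$ from $\mathcal A$. From a new batch, form $H=I+\sum_{(j,y)}\omega_j|y-s_j(c)|\,x_jx_j^\top$.
3. Let $\bar{\mathcal A}$ be the procedure that evaluates (2) afresh from $\mathcal A$ and $c$, and returns $Z_1+H^{-1}\hat g_\omega(0)$. Draw a center $\bar c$ from $\bar{\mathcal A}$.
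4. Call the vectors $\pm\sqrt{K\omega_j}\,H^{-1}x_j$ *atoms*. Let $\mathcal H$ be the set of sums $h$ of at most $2b/\sqrt K$ atoms, with repetition allowed, such that
$$\|h\|_H\le3\sqrt b,\qquad|\bar c+h|_{G'}\le B+1,\qquad M_{G'}\big(s(\bar c+h),s(c)\big)\preceq2H.$$
If $\mathcal H$ is empty, reject $H_0$.
5. Evaluate (2) from $\bar{\mathcal A}$ and $\bar c$, using the same draws and batch for all $h$. Choose
$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{h'\in\mathcal H}\ (h'-h)^\top\hat g_{G'}(h).$$

*Output:* the set $G'$ and the sampler $\bar{\mathcal A}+\hat h$.

**Algorithm 2 (the test).**

1. Start with $G=[d]$ and the sampler that always returns $0$. For $t=0,\dots,T-1$, run Algorithm 1 with budget $b_t=\max\{K,n\ell^2K^{-t/8}\}$.
2. Draw a center from the final sampler and evaluate $S(0)$. For $j$ in the final set $G$, let $U_j$ be the sum of $y-S_j(0)$ over the observations at $j$ in a new batch. Repeat independently, with the same center, to obtain $U'_j$.
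3. If $w$ is known, put $\beta_j=1/\lambda_j$, omitting points with $w_j=0$. Otherwise put $\beta_j=1/(1+X_j)$, where $X_j$ counts the observations at $j$ in another batch.
4. Reject if $\hat Q\ge Q_1/2$, where
$$\hat Q=\sum_{j\in G}\beta_jU_jU'_j,\qquad Q_1=\frac{n^2\varepsilon^2}{4\sum_j\beta_j^{-1}}.$$

The statistic $\hat Q$ is a sum over pairs of observations at the same point. Its weights for unknown $w$ follow Diakonikolas and Kane (2016). Step 5 of Algorithm 1 is a minimum-distance selection in the manner of Yatracos (1985).

## 3 Statistical Guarantee

The three lemmas and Theorem 3.1 hold outside failure events whose total probability is bounded in Section S.1. We first control leverage at the price of a small amount of design mass.

**Lemma 3.1.** *Given $G$ and $\lceil\ell^2\rceil$ batches, one can compute $\omega\in[0,1]^d$, supported on $G$, with the following properties. The set $G'=\{j:\omega_j=1\}$ satisfies $\sum_{j\in G\setminus G'}\lambda_j\lesssim Ke^Br$. Whenever $|\theta|_G\le B+2$, we have $\omega_j\|x_j\|^2_{M_\omega(\theta)^{-1}}\le1/K$ for all $j$.*

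Cohen et al. (2015) introduced this type of reweighting for a known matrix. Our proof adapts the contraction argument of Cohen and Peng (2015) to sampled data. The next lemma shows that (2) preserves the dimension-free bound in (1).

**Lemma 3.2.** *Use a $(\tau,M,G)$-sampler for $\theta$ in (2), where $\tau\ge1$ and $M\succeq I$. Let $\omega$ be supported on $G$, and fix $h$ with $M_\omega(c+h)\preceq4M$. Then $|y-S_j(h)|\le2|y-s_j(c+h)|$ for $j\in G$ and $y\in\{0,1\}$. Moreover, for every $f\in\mathbb R^d$,*

$$\Big\|\sum_j\lambda_j\omega_jf_j\big(S_j(h)-s_j(\theta+h)\big)\Big\|_{\psi_2}^2\lesssim\tau^2\sum_j\lambda_j\omega_j\,v\big(p_j,s_j(c+h)\big)f_j^2 .$$

To analyze a round, suppose its input satisfies the following for some $\theta$ and some $1\le\tau\le K^{1/100}$.

- **(a)** $|\theta|_G\le B+2$, and $\mathcal A$ is a $(\tau,M_G(\theta),G)$-sampler for $\theta$.
- **(b)** If $H_0$ holds, then $\|\theta_\star-\theta\|^2_{M_G(\theta)}\le b$.

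These are induction hypotheses and place no restriction on the data.

**Lemma 3.3.** *Assume (a) and (b). Put $M=M_\omega(\theta)$ and $\bar\theta=\theta+H^{-1}g_\omega(\theta)$. Then $\|M^{-1/2}HM^{-1/2}-I\|\le2K^{-1/4}$, and $\bar{\mathcal A}$ is a $(C\tau,M,G')$-sampler for $\bar\theta$. Under $H_0$, some $h^\circ\in\mathcal H$ satisfies $\|\theta_\star-\bar\theta-h^\circ\|_M^2\lesssim b/\sqrt K$.*

**Theorem 3.1.** *Assume (a) and (b). Unless Algorithm 1 rejects, its output satisfies (a) and (b) with $(G,\theta,\tau,b)$ replaced by $(G',\ \bar\theta+\hat h,\ C\tau,\ K^{-1/8}b)$. Under $H_0$ it does not reject.*

Under $H_0$, the target of the final sampler therefore has squared error at most $K$, on a scale where a single estimate has squared error of order $r$. The remaining noise is independent in $U$ and $U'$ and largely cancels in $\hat Q$.

**Theorem 3.2.** *For every $x_1,\dots,x_d$, the following hold.*

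1. *If $w$ is known, then for every $B\in[1,\infty]$ some test succeeds with $\Psi_{\rm kn}\,e^{C\sqrt{L\log L}}$ observations.*
2. *If $w$ is unknown and $e^B\le1/\varepsilon$, then some test succeeds with $\Psi_{\rm un}\,e^{C\sqrt{L\log L}}$ observations.*

For example, take $B$ constant, $d=r^{3/2}$ and $\varepsilon=r^{-1/4}$. Testing by learning uses order $r^{3/2}$ observations. Theorem 3.2 uses $r^{5/4+o(1)}$ when $w$ is known and $r^{4/3+o(1)}$ when it is unknown. In both cases most design points are never observed.

Taking the $x_j$ to be edge incidence vectors gives Bradley–Terry models on arbitrary graphs. With known $w$, bounded degree and bounded logits, the bound is $(\sqrt r/\varepsilon^2+r/\varepsilon)^{1+o(1)}$. The comparable bound of Makur and Singh (2025b) is $r/\varepsilon^2$, although they use fixed counts and $\ell_2$ separation.

Each term of the rate is necessary.

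**Theorem 3.3.** *Let $\varepsilon$ be below a small absolute constant.*

1. *$N_{\rm kn}\gtrsim\sqrt d/\varepsilon^2$ and $N_{\rm un}\gtrsim d^{2/3}/\varepsilon^{4/3}$. If $d\ge Cr$ and $w$ is uniform, the first bound holds for every feature matrix.*
2. *For an integer $D\ge1$, put $B_0=\min\{B,\log(1/\varepsilon)\}$, $J=(D+1)^2$ and $\Gamma=\big(96J(B_0+1)\big)^J$. If $d\ge2r$ and $\min\{r,1/\varepsilon\}\ge\Gamma^2$, then*
$$N_{\rm un}\ge N_{\rm kn}\gtrsim\frac{r^{1-2/D}}{\Gamma^3\,\varepsilon}\min\Big\{e^B,\frac1\varepsilon\Big\}.$$

**Corollary 3.1.** *As $\varepsilon\to0$, uniformly over $d\ge2r$ and $B\in[1,\infty]$,*
$$N_{\rm kn}=\Psi_{\rm kn}^{1+o(1)}.$$
*If in addition $e^B\le1/\varepsilon$, then $N_{\rm un}=\Psi_{\rm un}^{1+o(1)}$.*

The dependence on $e^B$ has a simple cause. A point whose responses are almost deterministic acts as an inequality constraint on $\theta$. Testing many inequalities is nearly as hard as estimation, as Blanchard et al. (2018) showed for the Gaussian orthant.

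## 4 Conclusion

We have determined the minimax sample complexity of testing a logistic regression with arbitrary features, up to subpolynomial factors. With bounded logits, the contribution of the dimension falls from $r/\varepsilon^2$ to $r/\varepsilon$. With nearly deterministic responses, testing by learning is essentially optimal for known frequencies.

Three questions remain. (i) Algorithm 1 searches an exponentially large set, so we make no claim of polynomial running time. (ii) The subpolynomial factors in the upper and lower bounds do not match. (iii) We have no matching upper bound when $w$ is unknown and $e^B>1/\varepsilon$.

## Supplement Material

### S.1 Preliminaries

**Parameters.** Since $\Psi\le3d/\varepsilon^2$, we have $\ell\le2\log K+3L$ and $T\lesssim1+L/\log K$. Thus $(T+2)\log(C\ell)\lesssim(\log A)\sqrt{L\log L}$ for any fixed $C$. No constant in the analysis of Algorithms 1 and 2 depends on $A$, so we may choose $A$ last to ensure

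$$(C\ell)^{T+2}\le K^{1/100}.\tag{3}$$

In particular $K$ is large. Also $B\le\ell$.

**Failure events.** A call to $\bar{\mathcal A}$ uses one batch and $q$ calls to $\mathcal A$. The whole test therefore uses at most $(C\ell)^{T+2}$ batches and calls. To each we attach $O(1)$ failure events, each of conditional probability at most $1/n$. Below, "w.h.p." means outside such an event.

We analyze an idealized run in which a failed sampler call returns its target exactly, and (1) refers to these idealized outputs. The replacement cannot increase a $\psi_2$ error, and separate calls remain independent. By (3) and $n\ge K^2$, with probability at least $0.99$ no failure occurs, so that the real and idealized runs coincide.

**Concentration.** Write $\int F$ for the mean of $\sum F=\sum_{(j,y)}F(j,y)$, conditionally on everything drawn before the batch. We use two inequalities that follow from their versions for independent summands by the binomial limit.

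- **(T1)** Bernstein's inequality: with probability at least $1-2e^{-t}$, $|\sum F-\int F|\lesssim(t\int F^2)^{1/2}+t\|F\|_\infty$.
- **(T2)** Matrix Bernstein (Tropp, 2012): let $W=I+\sum F$ have mean $M$, with $0\preceq F\preceq\rho M$. For $t\le1$, we have $\|M^{-1/2}WM^{-1/2}-I\|\le t$ except with probability $2re^{-t^2/(3\rho)}$.

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ and the exponential formula for Poisson sums also give

$$\mathbb E\exp\Big(\sum F-\int F-\tfrac12\sum F^2-\tfrac12\int F^2\Big)\le1.\tag{4}$$

**The function $v$.** The interpretation by independent coins, or direct calculation, gives

$$v(a,a'')\le v(a,a')+v(a',a''),\qquad v(a,\sigma(z+t))\le e^{|t|}v(a,\sigma(z)),\tag{5}$$

$$v(a,\sigma(z))\ge\max\{\sigma'(z),\tfrac12e^{-|z|}\},\qquad \sigma(z)-\sigma(z')=v\big(\sigma(z),\sigma(z')\big)\tanh\tfrac{z-z'}2.\tag{6}$$

**The score under $H_0$.** Put $\delta=\theta_\star-\theta$, $\delta_j=x_j^\top\delta$, $v_j=v(p_j,s_j(\theta))$ and $M=M_\omega(\theta)$. By (6),

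$$g_\omega(\theta)=\sum_j2\lambda_j\omega_jv_j\tanh(\delta_j/2)\,x_j+\delta-\theta_\star .$$

We have $t/(1+t)\le\tanh t\le t$ for $t\ge0$. For $\omega$ supported on $G$, it follows that

$$|u^\top g_\omega(\theta)|\le(\|\delta\|_M+B)\|u\|_M,\qquad \delta^\top g_\omega(\theta)\ge\frac{\|\delta\|_M^2}{1+|\delta|_G/2}-B\|\delta\|_M,\tag{7}$$

$$M\delta-g_\omega(\theta)=\theta_\star+\sum_j\nu_jx_j\quad\text{with}\quad|\nu_j|\le\tfrac12\lambda_j\omega_jv_j\delta_j^2.\tag{8}$$

### S.2 Proof of Lemma 3.1

Put $K'=2e^{B+5}K\le n$. For $V\succ0$, define

$$z_j(V)=K'\|x_j\|^2_{V^{-1}},\qquad\omega_j(V)=\mathbf 1_{j\in G}\min\{1,z_j(V)^{-(1-1/\ell)}\},\qquad\Phi(V)=I+\sum_j\lambda_j\omega_j(V)x_jx_j^\top .$$

If $V\succeq I$, then $z_j\le nd=e^\ell$, so $\omega_jz_j\le e$. If $j\in G$ and $\omega_j<1$, then $\omega_jz_j\ge1$.

The map $\Phi$ is monotone, and $\Phi(tV)\preceq t^{1-1/\ell}\Phi(V)$ for $t\ge1$. Hence the iterates $V_k=\Phi^k(I)$ satisfy

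$$V_k\preceq V_{k+1}\preceq(1+nd)^{(1-1/\ell)^k}V_k.$$

In particular $V_{m+1}\preceq2V_m$ for $m=\lceil\ell^2\rceil$.

The procedure sets $\hat V_0=I$ and $\hat V_{k+1}=I+\sum_{(j,y)}\omega_j(\hat V_k)x_jx_j^\top$, with a new batch at each step. We claim that, w.h.p. at each step,

$$e^{-k/m}V_k\preceq\hat V_k\preceq e^{k/m}V_k\qquad(k\le m).$$

Given this for $k$, the conditional mean $\Phi(\hat V_k)$ of $\hat V_{k+1}$ is within a factor $e^{k/m}$ of $V_{k+1}$. It therefore dominates $e^{-2}\hat V_k$, and (T2) applies with $\rho=e^3/K'$. By (3), the sampling error is at most a factor $e^{1/m}$, which proves the claim for $k+1$.

Return $\omega=\omega(\hat V_m)$, and write $\Phi=\Phi(\hat V_m)$. Then $e^{-2}\hat V_m\preceq\Phi\preceq2e^2\hat V_m$. Consequently $\omega_j\|x_j\|^2_{\Phi^{-1}}\le e^3/K'$, and

$$\sum_{j\in G\setminus G'}\lambda_j\le\sum_j\lambda_j\omega_jz_j(\hat V_m)\le K'\operatorname{tr}(\hat V_m^{-1}\Phi)\le2e^2K'r.$$

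Finally, (6) gives $M_\omega(\theta)\succeq\Phi/(2e^{B+2})$ when $|\theta|_G\le B+2$. ∎

### S.3 Proof of Lemma 3.2

For real $z$ and complex $|t|\le1/2$,

$$|\sigma(z+t)-\sigma(z)|=\sigma'(z)\Big|\frac{e^t-1}{1+\sigma(z)(e^t-1)}\Big|\le2\sigma'(z).$$

Cauchy's estimate gives $|\sigma^{(k)}(z)|/k!\le2^{k+1}\sigma'(z)$ for $k\ge1$.

Fix $j\in G$. Put $z_j=x_j^\top(c+h)$, $\xi_i=x_j^\top(Z_i-c)$ and $\xi=x_j^\top(\theta-c)$. The numbers $\xi_i$ and $\xi$ have modulus at most $2K^{-1/4}\le1/16$. Hence $|S_j(h)-\sigma(z_j)|\le\sigma'(z_j)\le|y-\sigma(z_j)|$, which proves the first claim.

Now use the identity $\xi_1\cdots\xi_k-\xi^k=\sum_{i\le k}\xi_1\cdots\xi_{i-1}(\xi_i-\xi)\xi^{k-i}$. Comparing $S_j(h)$ with the Taylor series of $\sigma(z_j+\xi)$ gives

$$S_j(h)-s_j(\theta+h)=\sum_{i=1}^q\gamma_{ij}\,x_j^\top(Z_i-\theta)+\rho_j .$$

Here $\gamma_{ij}$ depends on the draws only through $Z_1,\dots,Z_{i-1}$. It satisfies $|\gamma_{ij}|\lesssim8^{-i}\sigma'(z_j)$, and $|\rho_j|\le8^{-q}\sigma'(z_j)\le\sigma'(z_j)/n$.

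Put $\Sigma_f=\sum_j\lambda_j\omega_j\sigma'(z_j)f_j^2$. By (6), $\sum_j\lambda_j\omega_j\sigma'(z_j)x_jx_j^\top\preceq4M$. Cauchy–Schwarz therefore gives

$$\Big\|\sum_j\lambda_j\omega_jf_j\gamma_{ij}x_j\Big\|_{M^{-1}}\lesssim8^{-i}\sqrt{\Sigma_f},\qquad\Big|\sum_j\lambda_j\omega_jf_j\rho_j\Big|\le\sqrt{\Sigma_f}.$$

Apply (1) to $Z_i$ conditionally on the earlier draws, and sum over $i$ by the triangle inequality. The bound $\sigma'(z_j)\le v(p_j,\sigma(z_j))$ completes the proof. ∎

We record a consequence. With $F_u(j,y)=2\omega_j(y-S_j(h))x_j^\top u$,

$$u^\top\big(\hat g_\omega(h)-g_\omega(\theta+h)\big)=\Big(\sum F_u-\int F_u\Big)+R_u,\qquad\|R_u\|_{\psi_2}\lesssim\tau\|u\|_M.\tag{9}$$

Indeed, $R_u=-2\sum_j\lambda_j\omega_j(S_j(h)-s_j(\theta+h))x_j^\top u-u^\top(Z_1-\theta)$, and $\|u\|_{M^{-1}}\le\|u\|_M$. The first claim of the lemma also gives

$$F_u^2\le16\,\omega_j|y-s_j(c+h)|(x_j^\top u)^2,\qquad\int F_u^2\le64\|u\|_M^2,\qquad\|F_u\|_\infty\le4|u|_G.\tag{10}$$

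### S.4 Proof of Lemma 3.3

**The matrix $H$.** Its mean is $M_\omega(c)$, which by (5) is within a factor $\exp(K^{-1/4})$ of $M$. Lemma 3.1 and (T2) bound the relative sampling error by $C\sqrt{\ell/K}$ w.h.p. This proves the first claim.

**The new sampler.** For the same reason, the batch read by a call to $\bar{\mathcal A}$ satisfies $\sum_{(j,y)}\omega_j|y-s_j(c)|x_jx_j^\top\preceq2M$ w.h.p. Call this event $E$. On $E$, (10) gives $\sum F_u^2+\int F_u^2\le96\|u\|_M^2$ for all $u$.

Applying (4) to $tF_u$ and optimizing over $t$ yields

$$\Big\|\mathbf 1_E\Big(\sum F_u-\int F_u\Big)\Big\|_{\psi_2}\lesssim\|u\|_M.$$

The output $\bar Z$ satisfies $\bar Z-\bar\theta=(Z_1-\theta)+H^{-1}(\hat g_\omega(0)-g_\omega(\theta))$. Using (9) with $H^{-1}u$ in place of $u$, we obtain $\|\mathbf 1_Eu^\top(\bar Z-\bar\theta)\|_{\psi_2}\lesssim\tau\|u\|_{M^{-1}}$.

For $j\in G'$ we have $\|x_j\|^2_{M^{-1}}\le1/K$. A union bound gives $|\bar Z-\bar\theta|_{G'}\le C\tau\sqrt{\ell/K}\le K^{-1/4}$ w.h.p. This proves the second claim.

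**A short correction.** Assume $H_0$, and put $\delta=\theta_\star-\theta$ and $\bar\delta=\theta_\star-\bar\theta$. By (8),

$$\bar\delta=H^{-1}(H-M)\delta+H^{-1}\theta_\star+H^{-1}\sum_j\nu_jx_j .$$

The first two terms have squared $H$-norm $\lesssim b/\sqrt K+B^2\lesssim b/\sqrt K$. The third is a nonnegative combination of atoms with coefficients $\alpha_j=|\nu_j|/\sqrt{K\omega_j}$, where $\alpha_j=0$ if $\omega_j=0$. By (8) and (b), $\sum_j\alpha_j\le b/(2\sqrt K)$. By Lemma 3.1, each atom has squared $H$-norm at most $2$.

We use Maurey's sampling argument (Pisier, 1981). Include the $j$th atom an independent $\mathrm{Poisson}(\alpha_j)$ number of times. The expected number of atoms is at most $b/(2\sqrt K)$, and the expected squared $H$-distance to the third term is at most $b/\sqrt K$. By Markov's inequality, some sum $h$ of at most $3b/(2\sqrt K)$ atoms has $\|\bar\delta-h\|_H^2\lesssim b/\sqrt K$.

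Next we apply perceptron updates (Novikoff, 1962). While some $j\in G'$ has $|x_j^\top(\bar\delta-h)|>1/2$, add the atom $\pm\sqrt KH^{-1}x_j$ of the same sign to $h$. Each update lowers $\|\bar\delta-h\|_H^2$ by at least $\sqrt K-2$, so there are $O(b/K)$ updates. The result $h^\circ$ has at most $2b/\sqrt K$ atoms and satisfies

$$\|\bar\delta-h^\circ\|_H^2\lesssim b/\sqrt K,\qquad|\bar\delta-h^\circ|_{G'}\le\tfrac12 .$$

It remains to check the three constraints defining $\mathcal H$. By (7), $\|\bar\delta\|_H\le\|\delta\|_H+\|g_\omega(\theta)\|_{H^{-1}}\le2.5\sqrt b$, so $\|h^\circ\|_H\le3\sqrt b$. Next, $|\bar c+h^\circ-\theta_\star|_{G'}\le\frac12+K^{-1/4}$, which gives the second constraint. Finally, (5) and $\mathbf 1_{G'}\le\omega$ give

$$M_{G'}\big(s(\bar c+h^\circ),s(c)\big)\preceq\exp\big(\tfrac12+2K^{-1/4}\big)M\preceq2H.\qquad∎$$

### S.5 Proof of Theorem 3.1

Keep the notation of Lemma 3.3, and put $\theta'=\bar\theta+\hat h$. For $h\in\mathcal H$, the triangle inequality in (5) gives $M_{G'}(\bar c+h)\preceq M_{G'}(c)+2H$. Hence

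$$M_{G'}(\bar c+h)\preceq4M,\qquad M_{G'}(\bar\theta+h)\preceq4M.\tag{11}$$

Also $|\theta'|_{G'}\le B+1+K^{-1/4}$. Together with Lemma 3.3, this proves (a) for every $p$.

Now assume $H_0$. Then $\mathcal H$ contains $h^\circ$, so the round does not reject. We have $\log|\mathcal H|\lesssim\ell b/\sqrt K$. Each difference $u=h'-h$ of its elements satisfies $\|u\|_M\lesssim\sqrt b$ and $|u|_{G'}\le2B+2$.

By (11), we may apply (9) and (10) to $\bar{\mathcal A}$ with weights $\mathbf 1_{G'}$. Use (T1) and the sub-Gaussian tail of $R_u$ at level $t=C\ell b/\sqrt K$, and take a union bound. W.h.p., for all $h,h'\in\mathcal H$,

$$\big|(h'-h)^\top\big(\hat g_{G'}(h)-g_{G'}(\bar\theta+h)\big)\big|\lesssim\tau\sqrt{bt}+Bt\lesssim\tau\ell\,bK^{-1/4}.\tag{12}$$

Put $\delta^\circ=\theta_\star-\bar\theta-h^\circ$. Both $\|\delta^\circ\|_M$ and $B$ are $\lesssim\sqrt b\,K^{-1/4}$. By (7) and (11),

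$$\max_{h'\in\mathcal H}\,(h'-h^\circ)^\top g_{G'}(\bar\theta+h^\circ)\lesssim bK^{-1/4}.$$

The definition of $\hat h$ and (12) now imply $(h^\circ-\hat h)^\top g_{G'}(\theta')\lesssim\tau\ell bK^{-1/4}$.

The new error is $\delta'=\theta_\star-\theta'=\delta^\circ+h^\circ-\hat h$, and $\|\delta'\|_M\lesssim\sqrt b$. So (7) and (11) give $|\delta^{\circ\top}g_{G'}(\theta')|\lesssim bK^{-1/4}$. Adding the two bounds, $\delta'^\top g_{G'}(\theta')\lesssim\tau\ell bK^{-1/4}$.

Since $|\delta'|_{G'}\le2B+2$, the second inequality in (7), followed by (3), gives

$$\|\delta'\|^2_{M_{G'}(\theta')}\le C\tau\ell^2bK^{-1/4}\le K^{-1/8}b.\qquad∎$$

### S.6 Proof of Theorem 3.2

First let $e^B\le1/\varepsilon$. Initially (a) and (b) hold with $\theta=0$, $\tau=1$ and $b_0=n\ell^2$. By Theorem 3.1 and (3), either the test correctly rejects early, or they hold after $T$ rounds with $\tau\le K^{1/100}$ and $b_T=K$.

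Let $G$ and $\theta$ be the final set and target. By Lemma 3.1, $w(G^c)\le CTKe^Br/n\le\varepsilon/2$.

**Weights.** Put $\mu_j=\beta_j\lambda_j$. Let $d_*=d$ if $w$ is known and $d_*=\min\{n,d\}$ otherwise. We claim that w.h.p.

$$\max_j\mu_j\lesssim\ell,\qquad\sum_j\mu_j^2\lesssim\ell^2d_*,\qquad Q_1\ge K^2\sqrt{d_*}/12.\tag{13}$$

For known $w$ this is immediate. For unknown $w$, Poisson tail bounds give $\mu_j\lesssim\min\{\lambda_j,\ell\}$ and $\sum_j\beta_j^{-1}\le d+2n$. The last inequality in (13) then follows from $n\ge K^2\sqrt d/\varepsilon^2$ when $n\ge d$, and from $n^{3/2}\varepsilon^2\ge K^3d$ when $n<d$.

**Signal.** Put $z_j=\sqrt{\lambda_j}\,(p_j-s_j(\theta))$ and $Q=\sum_{j\in G}\mu_jz_j^2$. Under $H_0$, (6) and (b) give $\sum_{j\in G}z_j^2\le K/4$, so $Q\le C\ell K\le Q_1/10$. Under $H_1$, we have $\sum_{j\in G}\lambda_j|p_j-s_j(\theta)|\ge n\varepsilon/2$, and Cauchy–Schwarz gives $Q\ge Q_1$.

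**Noise.** Points with $\lambda_j=0$ contribute nothing. For the other $j\in G$, write $U_j=\sqrt{\lambda_j}(z_j+\zeta_j)$. Given $S$, the $U_j$ are independent, with means $\lambda_j(p_j-S_j)$ and variances at most $4\lambda_j$. Lemma 3.2, applied to $f_j/\sqrt{\lambda_j}$, therefore gives $\mathbb E(f^\top\zeta)^2\lesssim\tau^2\|f\|^2$ for all $f$.

The vector $\zeta'$ obtained from $U'$ is an independent copy of $\zeta$. Expanding $\hat Q=\sum_j\mu_j(z_j+\zeta_j)(z_j+\zeta'_j)$, we find

$$\mathbb E(\hat Q-Q)^2\lesssim\tau^2Q\max_j\mu_j+\tau^4\sum_j\mu_j^2\lesssim\max\{Q,Q_1\}^2/K,$$

where the last step uses (3) and (13). By Chebyshev's inequality the decision is correct with conditional probability at least $0.99$. By Markov's inequality, the batches contain at most $Kn=K^3\Psi$ observations with probability at least $0.99$. This proves both parts when $e^B\le1/\varepsilon$.

Now let $e^B>1/\varepsilon$ with $w$ known. Here we use testing by learning. Suppose a $[0,1]$-valued class has subgraph VC dimension $V$ and contains the regression function. Then least squares on $m$ observations has expected squared $L_2$ error $O(V\log m/m)$ (Györfi et al., 2002, Theorem 11.5).

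Apply this to the closure of $\{s(\theta):\theta\in\mathbb R^r\}$, for which $V\lesssim r$, with $m=\lceil Kr/\varepsilon^2\rceil$. Under $H_0$, the fit $\hat s$ has $\sum_jw_j(p_j-\hat s_j)^2\le\varepsilon^2/100$ with probability at least $0.9$. Run steps 2–4 of Algorithm 2 with $G=[d]$ and $S=\hat s$. Again $Q\le Q_1/10$ under $H_0$ and $Q\ge Q_1$ under $H_1$, and the noise bound holds with $\tau=1$. ∎

### S.7 Proof of Theorem 3.3

**Part 1.** Following Paninski (2008), take $w$ uniform and compare $p\equiv1/2$ with $p_j=1/2+4\varepsilon\eta_j$, for independent uniform signs $\eta_j$. With $N$ observations, the second moment of the mixture likelihood ratio is

$$\mathbb E\big(1+64\varepsilon^2\eta^\top\eta'/d\big)^N\le\exp(CN^2\varepsilon^4/d).$$

The two cases are therefore indistinguishable unless $N\gtrsim\sqrt d/\varepsilon^2$. If all $x_j=0$, every such alternative lies in $H_1$.

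For general features, the vector $(\mathbf 1\{x_j^\top\theta>0\})_j$ takes at most $(ed/r)^r$ values. Each agrees with $\eta$ on more than $3d/4$ points with probability at most $e^{-d/8}$, and each disagreement gives an error of at least $4\varepsilon$. So $H_1$ holds with probability at least $0.99$ when $d\ge Cr$.

For unknown $w$, let $P$ and $P'$ be distributions on $[d]$. Draw a fair label $y$, and draw $j$ from $P$ or $P'$ accordingly. With all $x_j=0$, the distance from the model is $\|P-P'\|_1/4$. Distinguishing $P=P'$ from $\|P-P'\|_1\ge4\varepsilon$ requires $\Omega(d^{2/3}/\varepsilon^{4/3})$ samples (Chan et al., 2014).

**Part 2.** We use moment matching, as in Lepski et al. (1999). Put $\Delta=B_0+1$ and $a=20\varepsilon\Gamma\le1/(48D\Delta)$.

Each standard basis vector $\mathbf e_k$ of $\mathbb R^r$ gives a *block* of two design points: $a\mathbf e_k$ with weight $1/(r(1+a))$, and $\mathbf e_k$ with weight $a/(r(1+a))$. In a logistic model, the two logits of a block have the form $(at,t)$. Define

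$$z_l=(at_l,t_l),\quad t_l=-B_0+l/J\quad(0\le l<J),\qquad z_*=(a,-B_0).$$

The pairs $z_l$ are allowed under $H_0$. A block with logits $z_*$ contributes at least $a/(10r)$ to the distance from any logistic model. Indeed, $t\le0$ gives an error of at least $a/5$ at the first point, and $t>0$ gives an error of at least $1/5$ at the second.

*Interpolation.* Let $P(\zeta)=\sum_{l<J}c_l\zeta^l$ be the real polynomial with

$$P\big(e^{(ia+k)/J}\big)=e^{ia\Delta}\qquad\text{for integers }0\le i,k\le D.$$

To bound its coefficients, take the disjoint discs of radius $\rho=1/(4J\Delta)$ around the points $e^{k/J}$. Each node lies within $\rho/2$ of the center of its disc. On disc $k$, the analytic function $F(\zeta)=(\zeta e^{-k/J})^{J\Delta}$ takes the prescribed values and satisfies $|F|\le2$.

Cauchy's formula over the boundary circles bounds a divided difference on $m$ nodes by $2(D+1)\rho\,(2/\rho)^m\le(2/\rho)^m$. All nodes lie in $[1,2]$, so Newton's interpolation formula gives $\sum_l|c_l|\le(6/\rho)^J=(24J\Delta)^J$.

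By construction, $\sum_lc_lf(z_l)=f(z_*)$ for $f(u,t)=e^{iu+kt}$ and $0\le i,k\le D$. Put

$$W(u,t)=(1+e^u)^D(1+e^t)^D,\qquad \pi_l=c_l\,W(z_l)/W(z_*).$$

Each product $W(u,t)\,\sigma(u)^i\sigma(t)^k$ is a linear combination of these exponentials. Hence $\sum_l\pi_lf(z_l)=f(z_*)$ for every polynomial $f$ of degree at most $D$ in the two success probabilities. In particular $\sum_l\pi_l=1$. Also $\sum_l|\pi_l|\le4^D(24J\Delta)^J\le\Gamma$.

*Priors.* Regard $\pi$ as a signed measure on $\{z_l\}$. Let $\Pi_0$ be its normalized positive part. Let $\Pi_1$ be the normalized sum of its negative part and a unit mass at $z_*$. These priors have equal moments up to degree $D$, and $\Pi_1(z_*)\ge1/\Gamma$.

Draw the blocks independently. Under $\Pi_0$, the hypothesis $H_0$ always holds. Under $\Pi_1$, at least $r/(2\Gamma)$ blocks equal $z_*$ with probability at least $0.99$, because $r\ge\Gamma^2$. The distance from the model is then at least $a/(20\Gamma)=\varepsilon$.

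*Indistinguishability.* Take $\mathrm{Poisson}(n_0)$ observations. Each block yields four independent Poisson counts. Let $m(z)$ be their means, and put $\eta(z)=(m(z)-m(z_0))/\sqrt{m(z_0)}$ coordinatewise. Since $\varepsilon\le e^{-B_0}$, on the supports of both priors we have

$$\|\eta\|^2\lesssim\frac{n_0}r\big(a^2\Delta^2+ae^{-B_0}\big)\lesssim\frac{n_0\,\varepsilon\,\Gamma^3}{re^{B_0}}.$$

Let $n_0$ be a small constant times $r^{1-2/D}e^{B_0}/(\varepsilon\Gamma^3)$, so that $\|\eta\|\le\eta_0:=r^{-1/D}/100$.

Relative to the law at $z_0$, the likelihood ratios at $z$ and $z'$ have inner product $\exp(\eta(z)^\top\eta(z'))$. The squared $L_2$ distance between the two mixture likelihood ratios is therefore

$$\sum_{k>D}\frac1{k!}\big\|\mathbb E_{\Pi_0}\eta^{\otimes k}-\mathbb E_{\Pi_1}\eta^{\otimes k}\big\|^2\le4\eta_0^{2D+2}.$$

The terms with $k\le D$ vanish because $\eta$ is affine in the success probabilities. Summing over the blocks, the total variation distance is at most $r\eta_0^{D+1}\le0.01$.

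A test using at most $n_0/10$ observations can be run on this sample with probability at least $0.99$. Such a test therefore cannot succeed. ∎

### S.8 Proof of Corollary 3.1

As $\varepsilon\to0$, we have $L\to\infty$ and $\log\Psi\ge L/2$. Theorem 3.2 thus gives the upper bounds.

For the lower bounds, fix $D$. Then $\Gamma$ is at most a fixed power of $\log(1/\varepsilon)$, so $\Gamma=\Psi^{o(1)}$ and eventually $\Gamma^2\le1/\varepsilon$. If $r<\Gamma^2$, the second term of $\Psi_{\rm kn}$ is at most $\Gamma^2$ times the first, and Theorem 3.3(1) suffices. Otherwise the two parts of Theorem 3.3, together with $r\le\Psi$, give a lower bound of $\Psi^{1-2/D-o(1)}$. Since $D$ is arbitrary, the result follows. ∎
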